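\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\da}{\mathsf{a}}
\newcommand{\db}{\mathsf{b}}
\newcommand{\dc}{\mathsf{c}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\de}{\mathsf{e}}
\newcommand{\df}{\mathsf{f}}
\newcommand{\du}{\mathsf{u}}
\newcommand{\dv}{\mathsf{v}}
\newcommand{\dw}{\mathsf{w}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}: }
\newcommand{\fin}{\hfill$\square$\par\medskip}

\begin{document}

\title{Punctured Hybrid LDPC Codes of Degree Three Universally Achieve Symmetric Capacity at Polynomial Decoding Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, when symbols may be punctured, a mixture of check nodes of two group orders reaches capacity under belief propagation with neither spatial coupling nor large degrees. For each prime power $q$, rate $R$ and gap $\eps$, we give a hybrid LDPC coset ensemble with all degrees at most three whose density evolution converges to zero error on every memoryless $q$-ary input channel of symmetric capacity at least $R+\eps$. For fixed $q$, it has $O(\eps^{-2})$ edges per transmitted symbol and, in the limit of infinite block length, reaches symbol error probability $\delta$ in $O(\eps^{-3}\log(1/\delta))$ iterations. Standard uncoupled binary LDPC ensembles without puncturing are known to need $\exp(\Theta(1/\eps))$ edges per bit to be universal. We also prove that the exponents $2$ and $3$ are optimal among binary ensembles that join local codes of bounded length through one uniform random matching.
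\end{abstract}

\section{Introduction}

Irregular LDPC codes achieve the capacity of the binary erasure channel (BEC) under belief propagation (BP) \cite{LMSS}. Spatially coupled codes do so on all binary memoryless symmetric (BMS) channels, and they are \textit{universal}: one ensemble of rate $R$ works on every channel of capacity at least $R+\eps$ \cite{KRU}. With punctured bits, coupling even allows fixed degrees \cite{Kasai}, and threshold saturation extends to finite fields \cite{LyuHe}. All coupled constructions use a chain of interleavers whose length grows as $\eps$ decreases.

Without such a chain, universality has so far been very expensive. Mergen recently proved that standard uncoupled LDPC ensembles can be universal, with a mean degree exponential in $1/\eps$ (see the account in \cite{KU}). Kudekar and Urbanke \cite{KU} then showed that this is unavoidable for those ensembles. Polynomial degrees suffice for one known channel, but decoding on both the BEC and a non-erasure channel of the same capacity forces a mean degree $\exp(\Omega(1/\eps))$.

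Hybrid LDPC codes, whose nodes belong to groups of different orders, were proposed by Sassatelli and Declercq \cite{SD06,SD07} to obtain good thresholds on very sparse graphs. These authors followed the messages with a single parameter under a Gaussian approximation, and studied in \cite{SD07} how a mixture of orders changes the stability of the zero-error fixed point. We ask how far a mixture of orders can raise the threshold itself. We allow punctured symbols, which are known to reduce graph complexity on the BEC \cite{PSU} and under maximum-likelihood decoding \cite{HA}. Our two results are statements about density evolution, in which the block length tends to infinity first.
\begin{itemize}
\item For every fixed prime power $q$, there is an uncoupled hybrid ensemble with degrees at most three that is universal, within $\eps$ of symmetric capacity, over all memoryless $q$-ary input channels. It has $O(\eps^{-2})$ edges per transmitted symbol, and its error probability decays exponentially on the scale of $O(\eps^{-3})$ iterations (Theorem 1). It uses one uniform interleaver and a fixed list of small local codes. Only their proportions depend on $R$ and $\eps$.
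\item Every binary ensemble made of local codes of bounded length and one uniform matching needs $\Omega(\eps^{-2})$ edges per bit and $\Omega(\eps^{-3})$ iterations, as soon as it comes within $\eps$ of capacity on both the BEC and a given non-erasure channel of equal capacity (Theorem 2).
\end{itemize}
The cost of uncoupled universality thus drops from exponential to polynomial. This does not contradict \cite{KU}, whose ensembles have no punctured symbols.

The construction rests on one observation. If degree-three checks in groups of orders $q$ and $q^2$ are mixed in equal proportions, an iteration of BP conserves the mean entropy of the messages exactly, and pushes each message towards being either perfect or useless. When such checks form most of the graph, the decoder works with messages that are nearly of erasure type, whatever the channel. The channel then acts almost only through its capacity.

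The conservation and polarization of entropy by this pair of operations are Ar{\i}kan's \cite{Arikan}. Random multipliers for non-binary alphabets appear in \cite{STA}, and concave test functions are a standard measure of polarization \cite{HAU}. A fair random choice between two dual operations also defines the critical series-parallel graph of Hambly and Jordan \cite{HJ}, and the exact area property of erasure a priori messages is due to Ashikhmin, Kramer and ten Brink \cite{AKtB}. What we add is to make polarization take place along the iterations of BP on a random graph, and to show that it outweighs the soft information that the channel keeps injecting. The lower bound uses the potential method of \cite{KYMP,KU}.

Section II defines the codes. Section III gives their density evolution and the conservation and polarization properties. The capacity theorem is stated and proved in Section IV, and Section V shows that its cost is optimal in the class described above.

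\section{The Class of Balanced Hybrid Codes}

Let $\F$ be the field with $q$ elements, where $q=2$ is allowed. We write $G(q)$ and $G(q^2)$ for the additive groups of $\F$ and $\F^2$. All variable nodes belong to $G(q)$. As in \cite{SD07}, a non-zero entry of the parity-check matrix is an \textit{extension}, that is, an injective linear map from the group of the variable to the group of the check. We use three kinds of checks:
\[
\begin{array}{lll}
\textit{parity check}: & \gamma_1X_1+\gamma_2X_2+\gamma_3X_3=0 & \mbox{in } G(q),\\[2pt]
\textit{equality check}: & \gamma_1X_1\,(1,0)+\gamma_2X_2\,(0,1)-\gamma_3X_3\,(1,1)=0 & \mbox{in } G(q^2),\\[2pt]
\textit{pin}: & X_1=0 & \mbox{in } G(q).
\end{array}
\]
An equality check says that $\gamma_1X_1=\gamma_2X_2=\gamma_3X_3$. All labels $\gamma_i$ in the graph are independent and uniform in $\F\setminus\{0\}$.

The degree-three checks are arranged in small trees. A \textit{star} consists of a central check and three outer checks. Each outer check shares one punctured variable with the central check, and has two free positions, called \textit{sockets}. Each of the four checks is a parity or an equality check, so there are $16$ \textit{patterns}. The \textit{special} pattern has an equality check at the centre and three parity checks outside.

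A \textit{transmitting star} is the special pattern with its common central value sent over the channel. Equivalently, it consists of one transmitted variable of degree three and three parity checks that contain it, each with two sockets.

\head{Definition 1} Let $R>0$ and $\eps>0$ satisfy $R+\eps\leq1$, put $h_0=1-R-\eps$, and let $m\geq1$ be an integer. The \textit{balanced hybrid ensemble} $\mathcal{B}(R,\eps,m)$ of length $n$ has
\begin{itemize}
\item $mn$ stars of each of the $15$ non-special patterns, and $(m-h_0)n$ stars of the special pattern,
\item $n$ transmitting stars,
\item $2\eps n$ pins, each with one socket.
\end{itemize}
All sockets are paired by one uniformly random perfect matching, and each pair becomes a punctured variable of degree two. The code consists of the values taken by the $n$ transmitted variables over all solutions of the checks.
\medskip

We ignore rounding, which changes the counts by $O(1)$. The number of sockets is $6\mu n$, where
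\begin{equation}\label{mu}
\mu=16m+1-h_0+\eps/3\leq 18m .
\end{equation}
The Tanner graph therefore has $O(m)$ edges per transmitted symbol, and all its degrees are at most three. For $q=2$, it describes a binary code with checks in $G(2)$ and $G(4)$. The ensemble differs from those of \cite{SD07} by the puncturing, the grouping into stars and the restricted choice of extensions.

The sockets of a star determine its inner variables. A star with $j$ parity checks defines a code of dimension $j+1$ on its six sockets. This dimension is $3$ on average over the patterns, and $4$ for special and transmitting stars. Each matched pair imposes one equation, so the space of solutions has dimension at least
\begin{equation}\label{dim}
48mn+4(1-h_0)n-3\mu n=Rn .
\end{equation}

In one \textit{iteration} of BP, every star and every pin computes its exact extrinsic sum-product messages, and these are exchanged along the matching. A star is a tree of bounded size, so for fixed $q$ an iteration costs $O(m)$ arithmetic operations per transmitted symbol.

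\section{Properties of Balanced Hybrid LDPC Codes}

Entropies and rates are in base $q$. In this section and the next, $c$ and $C$, with or without indices, denote positive constants that depend only on $q$.

\subsection{The Parity and Equality Operations}

A \textit{density} $\du$ is the law of a random probability vector $P$ on $\F$. It represents the observation $(P,X+N)$ of a uniform symbol $X$, where $(P,N)$ is independent of $X$ and $N$ has law $P$ given $P$. Two vectors are identified when they differ by a permutation $i\mapsto\gamma i+k$ of $\F$. We write $H(\du)=\E H(P)$. The erasure density $\de_x$ gives the uniform vector with probability $x$ and a point mass otherwise. Thus $\de_0$ is perfect and $\de_1$ is useless.

We use a random coset, as in \cite{BB}. The transmitter sends $X'=X+U$, where $U$ is uniform and known to the receiver, and $Y$ is received. Since $-U=X-X'$ and $(X',Y)$ is independent of $X$, this is an observation of the above form, with $N=-X'$ and $P$ the law of $N$ given $Y$. Every memoryless channel with input alphabet $\F$ is thus described by a density $\dw$. The number $1-H(\dw)$ is its mutual information with uniform input, called its \textit{symmetric capacity}. It equals the capacity for symmetric channels. The coset is not needed on a BMS channel.

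Let $N_1\sim P$, $N_2\sim Q$ and a uniform non-zero $\gamma$ be independent. We define two random probability vectors:
\[
P\boxplus Q=\mbox{law of }N_1+\gamma N_2\mbox{ given }\gamma,\qquad
P\odot Q=\mbox{law of }N_1\mbox{ given }(\gamma,\,N_1+\gamma N_2).
\]
Drawing $P\sim\du$ and $Q\sim\dv$ independently gives densities $\du\boxplus\dv$ and $\du\odot\dv$, bilinear in $(\du,\dv)$. The first is the output of a parity check. The second is the output of an equality check, because the difference of two observations of the same symbol reveals the difference of their noises. The operation $\odot$ pools independent, randomly scaled observations of one symbol, so it is commutative and associative, with neutral element $\de_1$. A check whose order is chosen by a fair coin has output
\[
\du\star\dv=\tfrac12\,\du\boxplus\dv+\tfrac12\,\du\odot\dv .
\]

\subsection{Density Evolution}

Suppose that the messages entering a star are independent with density $\da$, and put
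\begin{equation}\label{bc}
\db=\da\boxplus\da,\qquad \dc=\db\odot\db .
\end{equation}
The output density of a star with a uniformly chosen pattern, and that of a transmitting star, are respectively
\[
T(\da)=\da\star\big((\da\star\da)\star(\da\star\da)\big),\qquad
S_{\dw}(\da)=\da\boxplus(\dw\odot\dc).
\]
A special star has output $S_{\de_1}(\da)=\da\boxplus\dc$, and a pin has output $\de_0$. Averaging over the sockets gives the density evolution
\begin{equation}\label{DE}
\da_0=\de_1,\qquad
\mu\,\da_{t+1}=16m\,T(\da_t)+S_{\dw}(\da_t)-h_0S_{\de_1}(\da_t)+\frac{\eps}{3}\,\de_0 .
\end{equation}
For fixed $t$, the depth-$t$ neighbourhood of a given star is a tree with probability tending to one as $n\to\infty$. By linearity, the error probability does not depend on the codeword. As usual \cite{MCT,BB}, $\da_t$ is therefore the limiting density of the messages after $t$ iterations. We denote by $P_e^t$ the corresponding limit of the ensemble-average error probability of a transmitted symbol.

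\subsection{Conservation of Entropy}

\head{Lemma 1} For all densities $\du$ and $\dv$,
\begin{equation}\label{cons}
H(\du\boxplus\dv)+H(\du\odot\dv)=H(\du)+H(\dv),
\end{equation}
\begin{equation}\label{sandwich}
H(\du)+H(\dv)-1\leq H(\du\odot\dv)\leq\min\{H(\du),H(\dv)\}.
\end{equation}
In particular, $H(T(\da))=H(\da)$ for every $\da$.

\head{Proof} Given $\gamma$, the pair $(N_1+\gamma N_2,N_1)$ is in bijection with $(N_1,N_2)$, and the chain rule gives (\ref{cons}). Inequality (\ref{sandwich}) follows, since $\max\{H(\du),H(\dv)\}\leq H(\du\boxplus\dv)\leq1$. By (\ref{cons}), $H(\du\star\dv)$ is the mean of $H(\du)$ and $H(\dv)$, which gives the last claim.\fin

We shall compare the entropy with two other functionals. For $P\sim\du$, let
\[
\Psi(\du)=\E\,H(P)^{2/3},\qquad
\Delta(\du)=\E\,z(P),\qquad\mbox{where}\quad z(P)=\frac{1}{q-1}\sum_{i\neq j}\sqrt{P_iP_j}\in[0,1].
\]
The functional $\Delta$ is the averaged Bhattacharyya parameter that enters the stability conditions of \cite{BB,SD07}. With $\beta(P)=1-\max_iP_i$, we have
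\begin{equation}\label{beta}
\frac{\beta(P)}{\ln q}\leq H(P)\leq C\beta(P)^{6/7},\qquad
c\sqrt{\beta(P)}\leq z(P)\leq q\sqrt{\beta(P)}.
\end{equation}
The bounds on $H$ follow from $H(P)\geq-\log_q\max_iP_i$ and from Fano's inequality. For those on $z$, every product $P_iP_j$ with $i\neq j$ is at most $\beta(P)$, and the largest is at least $\beta(P)/q^2$.

\head{Lemma 2} For all densities $\du$ and $\dv$,
\[
\Psi(\du)\leq\Psi(\du\boxplus\dv)\leq\Psi(\du)+\Psi(\dv),\qquad
\Psi(\dv\odot\du\odot\du)\leq C\,H(\du).
\]

\head{Proof} For each $\gamma$, the entropy of $N_1+\gamma N_2$ lies between $H(P)$ and $H(P)+H(Q)$. The function $r\mapsto r^{2/3}$ is increasing and subadditive, which proves the first claim. Next,
\[
\E\,z(P\odot Q)=\frac{1}{(q-1)^2}\sum_{i\neq j}\sqrt{P_iP_j}\;\sum_{\gamma\neq0}\sum_{y\in\F}\sqrt{Q_{(y-i)/\gamma}\,Q_{(y-j)/\gamma}}=z(P)z(Q),
\]
because the two indices of $Q$ run once through all ordered pairs of distinct elements. So $\Delta$ is multiplicative under $\odot$. By (\ref{beta}) and Jensen's inequality, $\Psi\leq C\Delta$ and $\Delta^2\leq CH$. Hence $\Psi(\dv\odot\du\odot\du)\leq C\Delta(\du)^2\leq C^2H(\du)$.\fin

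\subsection{Polarization}

For independent $P\sim\du$ and $Q\sim\dv$, define the non-negative bilinear form
\[
K(\du,\dv)=\E\Big[\min\{H(P),H(Q)\}\,\big(1-H(P)\big)\big(1-H(Q)\big)\Big].
\]
It vanishes when one of the two densities is an erasure density. The next lemma says that the operation $\star$, which conserves $H$, dissipates $\Psi$ at a rate given by $K$.

\head{Lemma 3} There is $c_1>0$ such that, for all densities $\du$ and $\dv$,
\[
\Psi(\du\star\dv)\leq\tfrac12\Psi(\du)+\tfrac12\Psi(\dv)-c_1K(\du,\dv).
\]

\head{Proof} By bilinearity and symmetry, it suffices to treat fixed vectors $P$ and $Q$ with $r=H(P)\geq s=H(Q)$. The case $s=0$ is immediate, so let $s>0$. Put $d=\E H(P\boxplus Q)-r$. By Lemma 1, $\E H(P\odot Q)=s-d$ and $0\leq d\leq s$.

We first bound $d$ from below. It is the mutual information between $N_2$ and $N_1+\gamma N_2$ given $\gamma$. Let $P^{k}$ be the translate of $P$ by $k$, let $\bar P_\gamma=\sum_yQ_yP^{\gamma y}$, and let $\|\cdot\|$ be the Euclidean norm. Pinsker's inequality gives
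\[
d\ln q\geq\frac12\,\E_\gamma\sum_yQ_y\|P^{\gamma y}-\bar P_\gamma\|^2
=\frac14\,\E_\gamma\sum_{y\neq y'}Q_yQ_{y'}\|P^{\gamma y}-P^{\gamma y'}\|^2 .
\]
For $y\neq y'$, the difference $\gamma(y-y')$ is uniform among the non-zero elements. Moreover,
\[
\sum_{k\neq0}\|P-P^k\|^2=2\Big(q\sum_iP_i^2-1\Big)\geq2(1-r)\ln q,
\]
since the $\chi^2$ divergence from the uniform law dominates the relative entropy. Finally, $\sum_{y\neq y'}Q_yQ_{y'}\geq\beta(Q)$. Using (\ref{beta}), we obtain, for some $c_2\leq1$,
\[
d\geq\frac{\beta(Q)(1-r)}{2(q-1)}\geq d_0:=c_2\,s^{7/6}(1-r).
\]

Let $\psi(x)=x^{2/3}$. By Jensen's inequality, $\psi(r)+\psi(s)-2\Psi(P\star Q)$ is at least
\[
\psi(r)+\psi(s)-\psi(r+d)-\psi(s-d)=\int_0^d\big[\psi'(s-\tau)-\psi'(r+\tau)\big]\,d\tau .
\]
The function $\psi'$ is convex and decreasing, so
\[
\psi'(s-\tau)-\psi'(s)\geq\tfrac29s^{-4/3}\tau,\qquad
\psi'(s)-\psi'(r+\tau)\geq\tfrac23s^{-1/3}\big(1-(s/r)^{1/3}\big)\geq\tfrac29s^{-1/3}(r-s).
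\]
Integrating over $[0,d_0]$ only, we find the lower bound
\[
\frac{c_2^2}{9}\,s(1-r)^2+\frac{2c_2}{9}\,s^{5/6}(1-r)(r-s)\geq\frac{c_2^2}{9}\,s(1-r)(1-s).
\]
The lemma holds with $c_1=c_2^2/18$.\fin

The same form $K$ controls how differently two channels of equal capacity can act on a message. For $P\sim\du$, put
\[
\sigma(\du)=\E\,H(P)\big(1-H(P)\big),\qquad \hat\sigma(\du)=\E\min\{H(P),1-H(P)\}.
\]
Clearly $\sigma\leq\hat\sigma$. Also $\sigma(\du)^2\leq K(\du,\du)$, since $rs\leq\min\{r,s\}$ on $[0,1]^2$.

\head{Lemma 4} For all densities $\du$, $\dv$ and $\dw$,
\begin{equation}\label{defect}
\big|H(\dw\odot\du)-H(\dw)H(\du)\big|\leq\hat\sigma(\du),
\end{equation}
\begin{equation}\label{soft}
\hat\sigma(\du\odot\dv)\leq3\big[K(\du,\dv)+\sigma(\du)H(\dv)+\sigma(\dv)H(\du)\big].
\end{equation}

\head{Proof} Again it suffices to take for $\du$ and $\dv$ fixed vectors $P$ and $Q$, of entropies $r$ and $s$. Let $h=H(\dw)$. By (\ref{sandwich}), $H(\dw\odot P)$ lies between $\max\{0,h+r-1\}$ and $\min\{h,r\}$. Both ends are within $\min\{r,1-r\}$ of $hr$, which proves (\ref{defect}). For (\ref{soft}), assume $r\geq s$. Jensen's inequality and (\ref{sandwich}) give
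\[
\hat\sigma(P\odot Q)\leq\min\{s,\,2(1-s)\}\leq3s(1-s)=3\big[s(1-s)(1-r)+s(1-s)\,r\big].
\]
\fin

\section{The Capacity Theorem for Balanced Hybrid LDPC Codes}

We now show that, for $m$ of order $\eps^{-2}$, the dissipation of Lemma 3 absorbs the channel dependence bounded in Lemma 4. This holds from the first iteration down to zero error.

\head{Theorem 1} For every prime power $q$, there is a constant $A_q$ with the following property. Let $R>0$, $\eps>0$, $R+\eps\leq1$ and $m\geq A_q\eps^{-2}$.
\begin{itemize}
\item On every memoryless channel with input alphabet $\F$ and symmetric capacity at least $R+\eps$, the ensemble $\mathcal{B}(R,\eps,m)$, used with a random coset, satisfies for all $t$
\[
H(\da_t)\leq2\exp\Big(-\frac{\eps t}{108m}\Big),\qquad P_e^t\leq4\ln q\,\exp\Big(-\frac{\eps t}{108m}\Big).
\]
\item The actual rate of the transmitted code is at least $R-o(1)$, with probability tending to one as $n\to\infty$.
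\end{itemize}
In particular, for fixed $q$ and $m=\lceil A_q\eps^{-2}\rceil$, there are $O(\eps^{-2})$ edges per transmitted symbol, and $O(\eps^{-3}\log(1/\delta))$ iterations give $P_e^t\leq\delta$, for any $\delta\leq1/2$.

\head{Proof} Let $h=H(\dw)$, so that $h\leq h_0$. Fix $t$, write $\da=\da_t$, $\da'=\da_{t+1}$ and $x=H(\da)$, and define $\db$ and $\dc$ by (\ref{bc}). By Lemma 1, $H(\dc)\leq H(\db)\leq2x$. Put
\[
\Gamma=K(\da,\da)+K(\db,\db)+K(\da,\dc).
\]
For $F=H$ or $F=\Psi$, equations (\ref{mu}) and (\ref{DE}) give
\begin{equation}\label{drift}
\mu\big(F(\da')-F(\da)\big)=16m\big(F(T(\da))-F(\da)\big)+E_F-\frac{\eps}{3}F(\da),
\end{equation}
where
\[
E_F=F(S_{\dw}(\da))-h_0F(S_{\de_1}(\da))-(1-h_0)F(\da).
\]

\begin{itemize}
\item We first bound the contribution of $T$. It is zero for $F=H$, by Lemma 1. For $F=\Psi$, let $\bar\db=\da\star\da$ and $\bar\dc=\bar\db\star\bar\db$, so that $T(\da)=\da\star\bar\dc$. Three applications of Lemma 3 give
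\[
\Psi(T(\da))\leq\Psi(\da)-c_1\big[\tfrac12K(\da,\da)+\tfrac12K(\bar\db,\bar\db)+K(\da,\bar\dc)\big].
\]
As measures, $\bar\db\geq\frac12\db$ and $\bar\dc\geq\frac18\dc$. Therefore
\begin{equation}\label{diss}
\Psi(T(\da))-\Psi(\da)\leq-\frac{c_1}{8}\,\Gamma .
\end{equation}

\item We next bound $E_H$. By (\ref{cons}),
\[
H(S_{\dw}(\da))-x=H(\dw\odot\dc)-H(\dw\odot\dc\odot\da),\qquad
H(S_{\de_1}(\da))-x=H(\dc)-H(\dc\odot\da)\geq0 .
\]
With $\xi(\du)=H(\dw\odot\du)-hH(\du)$, it follows that
\[
E_H=\xi(\dc)-\xi(\dc\odot\da)-(h_0-h)\big[H(\dc)-H(\dc\odot\da)\big]\leq\hat\sigma(\dc)+\hat\sigma(\dc\odot\da),
\]
where we used (\ref{defect}) and $h\leq h_0$. This is the only use of the assumption on the channel. Both $\sigma(\da)$ and $\sigma(\db)$ are at most $\sqrt\Gamma$, so (\ref{soft}) gives
\[
\hat\sigma(\dc)\leq3\Gamma+12x\sqrt\Gamma,\qquad
\hat\sigma(\dc\odot\da)\leq3\Gamma+3\hat\sigma(\dc)+6x\sqrt\Gamma .
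\]
By the inequality of arithmetic and geometric means, and since $x\leq1$ and $\eps\leq1$,
\begin{equation}\label{EH}
E_H\leq15\Gamma+54x\sqrt\Gamma\leq\frac{\eps}{12}\,x+\frac{9000}{\eps}\,\Gamma .
\end{equation}

\item We then bound $E_\Psi$. By Lemma 2, $\Psi(S_{\de_1}(\da))\geq\Psi(\da)$. The same lemma then gives, for some $C_1\geq1$,
\begin{equation}\label{EPsi}
E_\Psi\leq\Psi(S_{\dw}(\da))-\Psi(\da)\leq\Psi(\dw\odot\db\odot\db)\leq CH(\db)\leq C_1x .
\end{equation}

\item We combine these bounds through the functional
\[
L=H+\lambda\Psi,\qquad\lambda=\frac{\eps}{12C_1}.
\]
Inserting (\ref{diss}), (\ref{EH}) and (\ref{EPsi}) into (\ref{drift}) yields
\[
\mu\big(L(\da')-L(\da)\big)\leq\Big(\frac{9000}{\eps}-\frac{c_1m\eps}{6C_1}\Big)\Gamma+\frac{\eps}{6}\,x-\frac{\eps}{3}L(\da).
\]
Take $A_q=54000\,C_1/c_1$. The coefficient of $\Gamma$ is then non-positive. Since $x\leq L(\da)$, we obtain
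\[
L(\da_{t+1})\leq\Big(1-\frac{\eps}{6\mu}\Big)L(\da_t).
\]
As $L(\da_0)\leq2$ and $\mu\leq18m$, this proves the bound on $H(\da_t)$. The decision on a transmitted symbol is based on a vector $P$ of density $\dw\odot\db\odot\db\odot\db$, whose entropy is at most $2x$. Its error probability is $\E\beta(P)$, which is at most $2x\ln q$ by (\ref{beta}).

\item It remains to check the rate. By (\ref{dim}), it suffices to show that the solutions whose transmitted symbols are all zero form a space of dimension $o(n)$. Run BP on the noiseless channel $\dw=\de_0$, for which all messages are of erasure type. A matched variable that receives an unerased message vanishes in each of these solutions. The matched variables determine the solution, so the dimension is at most the number of those that receive no such message. The mean of this number is at most $(3\mu H(\da_t)+o(1))n$, for every fixed $t$. Since $H(\da_t)\to0$, Markov's inequality concludes the proof.
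\end{itemize}
\fin

\section{Analysis of the Decoding Cost}

We now take $q=2$ and show that no other choice of bounded local codes improves the exponents of Theorem 1. The following ensembles are random normal graphs in the sense of Forney \cite{Forney}.

\head{Definition 2} A \textit{matched ensemble of size} $D\geq2$ is given by finitely many binary linear codes $\mathcal{C}_\ell$ of length at most $D$, with weights $\nu_\ell>0$. The coordinates of $\mathcal{C}_\ell$ are divided into $d_\ell$ sockets and $k_\ell$ transmitted bits, with $\sum_\ell\nu_\ell k_\ell=1$. One takes $\nu_\ell n$ copies of each $\mathcal{C}_\ell$ and pairs all the sockets by a uniform matching, each pair carrying one punctured bit. The number of matched edges per transmitted bit, assumed positive, and the design rate are
\[
M=\frac12\sum_\ell\nu_\ell d_\ell,\qquad R=\sum_\ell\nu_\ell\dim\mathcal{C}_\ell-M .
\]
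An iteration of BP updates all local codes in parallel. BP \textit{succeeds} on a channel if, under density evolution started at $\de_1$, the entropy of the messages and the error probability of the transmitted bits tend to zero.
\medskip

The binary balanced ensembles are matched ensembles of size $7$, with $M=3\mu$.

\head{Theorem 2} Let $D\geq2$, let $\dw$ be a BMS channel that is not an erasure channel, and let $h=H(\dw)$. There are $c>0$ and $\eps_0>0$, depending only on $D$ and $\dw$, with the following property. If $0<\eps\leq\eps_0$, and if BP succeeds on both $\dw$ and $\de_h$ for a matched ensemble of size $D$ and design rate $R\geq1-h-\eps$, then
\begin{itemize}
\item $M\geq c\,\eps^{-2}$,
\item on $\de_h$, at least $c\,\eps^{-3}$ iterations are needed to bring the erasure probability of the messages down to $1/2$.
\end{itemize}

\head{Proof} Here $c$ and $C$ depend only on $D$ and $\dw$. Note that $0<h<1$. A binary density is a law for $\zeta=(P_0-P_1)^2\in[0,1]$. We use the standard expansion (see \cite{KYMP} or \cite[Sec.~3]{KU})
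\[
\langle\du,\dv\rangle:=H(\du\odot\dv)=\sum_{j\geq1}\frac{\delta_j(\du)\,\delta_j(\dv)}{2j(2j-1)\ln2},\qquad
\delta_j(\du)=\int(1-\zeta^j)\,d\du ,
\]
extended bilinearly to signed measures. This form is positive definite on measures of mass zero, since moments determine a measure on $[0,1]$. The coefficients of the series sum to one, and $\delta_j$ is non-decreasing in $j$ for a density. Chebyshev's sum inequality therefore gives, for densities,
\begin{equation}\label{cheb}
\langle\du,\dv\rangle\geq H(\du)H(\dv)=\langle\de_{H(\du)},\dv\rangle .
\end{equation}

Let $H_\ell$ be the conditional entropy of a uniform word of $\mathcal{C}_\ell$, when each coordinate $i$ is observed independently with density $\du_i$. It is multilinear in these densities, and we extend it to signed measures. If $\df_i$ is the extrinsic output density at coordinate $i$, the chain rule gives, for densities,
\begin{equation}\label{chain}
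H_\ell=\langle\du_i,\df_i\rangle+\mbox{a term that does not depend on }\du_i .
\end{equation}
Write $H_\ell(\da;\dw)$ when the sockets carry $\da$ and the transmitted bits carry $\dw$, and define the potential
\[
\Phi_{\dw}(\da)=\sum_\ell\nu_\ell H_\ell(\da;\dw)-M\langle\da,\da\rangle .
\]
No non-zero local word vanishes on all its sockets. Otherwise its support would be erased with probability at least $h^D$, and BP would not succeed on $\de_h$. Hence the potential vanishes at $\da=\de_0$, for every channel.

\begin{itemize}
\item We first show that $\Phi_{\dw}(\da)\leq0$ for every density $\da$, by the argument of \cite[Lemma 1]{KU}. Let $\da'$ be the update of $\da$ under density evolution. By (\ref{chain}), the derivative of $\Phi_{\dw}$ at $\da$ in the direction $\da'-\da$ is
\[
2M\langle\da'-\da,\da'-\da\rangle .
\]
The potential is continuous on the weakly compact set of densities, so it has a maximizer $\da^*$. There this derivative cannot be positive, so $\da^*$ is a fixed point. Density evolution preserves the degradation order \cite{MCT}, whence $H(\da^*)\leq H(\da_t)\to0$. Thus $\da^*=\de_0$, and the maximum is zero.

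\item We next use success on the erasure channel. The function $\varphi(x,y)=\Phi_{\de_y}(\de_x)$ is a polynomial of degree at most $D$, with $\varphi(0,y)=0$. If $x\mapsto f(x)$ is the density evolution map on $\de_h$, then (\ref{chain}) gives
\begin{equation}\label{area}
\partial_x\varphi(x,h)=2M\big(f(x)-x\big).
\end{equation}
This is non-positive on $[0,1]$, because $f$ is non-decreasing and its iterates from $1$ tend to $0$. At $x=1$ we have
\[
\varphi(1,y)=R-(1-y)+\rho(y).
\]
Here $\rho(y)$ is the mean, summed over $\ell$ with weights $\nu_\ell$, of the number of unerased transmitted coordinates of $\mathcal{C}_\ell$ minus their rank. It is non-negative and non-increasing in $y$. From $\varphi(1,h)\leq0$ and $R\geq1-h-\eps$, we deduce
\[
-\eps\leq\varphi(x,h)\leq0\quad(0\leq x\leq1),\qquad 0\leq\rho(y)\leq\eps\quad(h\leq y\leq1).
\]
All norms on polynomials of degree at most $D$ are equivalent. Therefore
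\begin{equation}\label{flat}
|\partial_x\varphi(x,h)|+|\partial_x^2\varphi(x,h)|+|\rho'(h)|\leq C\eps\qquad(0\leq x\leq1).
\end{equation}
Let $g(x)=\partial_y\varphi(x,h)$. Then $g(0)=0$, and $g(1)=1+\rho'(h)\geq1/2$ for small $\eps_0$. By equivalence of norms again, there is $x\in[1/4,3/4]$ with $|g'(x)|\geq c$. We fix this $x$.

\item We now perturb the erasure densities. Let $\dd=\dw-\de_h$. This signed measure has mass zero and entropy zero, and $\langle\dd,\dd\rangle>0$ because $\dw$ is not an erasure channel. For a set $I$ of coordinates of $\mathcal{C}_\ell$, let $H_\ell[I]$ be the value of $H_\ell$ with $\dd$ on $I$, with $\de_x$ on the other sockets, and with $\de_h$ on the other transmitted bits. We claim that
\begin{equation}\label{coef}
|H_\ell[I]|\leq D2^D,\qquad H_\ell[\{i\}]=0,\qquad H_\ell[\{i,j\}]=\pi_{\ell ij}\langle\dd,\dd\rangle,
\end{equation}
where $\pi_{\ell ij}\geq0$ depends only on the local code, $x$ and $h$.

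The first bound holds because $\dd$ has total variation norm at most $2$. The second follows from (\ref{chain}), as $\df_i$ is an erasure density and $H(\dd)=0$. For the third, fix the erasure pattern outside $\{i,j\}$. The pair of bits $(X_i,X_j)$ is then uniform on a coset of a subspace $V$ of $\F_2^2$. If $V=\{00,11\}$, the entropy is a constant plus $\langle\du_i,\du_j\rangle$. For every other $V$, it is a sum of terms that each depend on at most one of $\du_i$ and $\du_j$. Such terms vanish when both measures have mass zero. So (\ref{coef}) holds, with $\pi_{\ell ij}$ the probability that $V=\{00,11\}$.

The same computation applies to the measure $\de_1-\de_0$, which has mass zero and squared norm one. It gives
\[
\frac12\,\partial_x^2\varphi(x,h)=\sum_\ell\nu_\ell\!\!\sum_{\{i,j\}\ \mathrm{sockets}}\!\!\pi_{\ell ij}-M,\qquad
g'(x)=\sum_\ell\nu_\ell\sum_{i\ \mathrm{socket}}\ \sum_{j\ \mathrm{transmitted}}\pi_{\ell ij}.
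\]
In particular, $g'(x)\geq c$.

\item We test the potential at $\da=\de_x+\tau\dd$, which is a density for $0\leq\tau\leq1/4$. Expanding by multilinearity and using (\ref{coef}) and (\ref{flat}), we get
\[
\Phi_{\de_h}(\da)\geq\varphi(x,h)+\frac{\tau^2}{2}\langle\dd,\dd\rangle\,\partial_x^2\varphi(x,h)-CM\tau^3\geq-C\eps-CM\tau^3 .
\]
The remainder is bounded in this way because the local codes with at least three sockets have total weight at most $M$.

In a local code with $k_\ell\geq1$, keep $\dw$ on one transmitted bit $j$ and replace it by $\de_h$ on the others. By (\ref{cheb}) and (\ref{chain}), this does not increase $H_\ell$. Thus
\[
H_\ell(\da;\dw)\geq H_\ell(\da;\de_h)+\sum_{I\subseteq\,\mathrm{sockets}}\tau^{|I|}H_\ell[I\cup\{j\}].
\]
We average over the $k_\ell\leq D$ choices of $j$, and sum over these local codes, whose total weight is at most one. By (\ref{coef}),
\[
\Phi_{\dw}(\da)\geq\Phi_{\de_h}(\da)+\frac{\tau}{D}\langle\dd,\dd\rangle\,g'(x)-C\tau^2 .
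\]
Since $\Phi_{\dw}(\da)\leq0$, there is a constant $C_2$ such that
\[
\tau\leq C_2\big(\eps+\tau^2+M\tau^3\big)\qquad(0\leq\tau\leq1/4).
\]
Take $\tau=3C_2\eps$, with $\eps_0$ so small that $\tau\leq1/4$ and $\tau^2\leq\eps$. Then $M\tau^3\geq\eps$, which is the first claim. By (\ref{area}) and (\ref{flat}), one iteration on $\de_h$ lowers the erasure probability by at most $C\eps/M$, which is $O(\eps^3)$. This proves the second claim.
\end{itemize}
\fin

\head{Remark 1} The balanced ensembles lie at the same distance from the stability limit on every channel. Indeed, let $\da=\de_0+\tau(\du-\de_0)$. Up to $O(\tau^2)$ in total variation, $\da\star\da=\da$ and $\dc=\de_0$. So (\ref{DE}) multiplies $\tau$ by $1-\eps/(3\mu)$ to first order, whatever $\dw$ and $\du$. This factor plays the part of the product $\Omega\Delta$ of \cite{SD07}. The channel parameter $\Delta$ drops out because every variable of degree two is punctured.

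\head{Remark 2} The ensembles are rate-compatible. Sending each of the $n$ symbols independently with probability $p$ replaces $\dw$ by $p\dw+(1-p)\de_1$. On a channel of symmetric capacity $I\geq R+\eps$, Theorem 1 applies with $p=(R+\eps)/I$. One ensemble therefore attains the fraction $R/(R+\eps)$ of the symmetric capacity of every such channel.

\head{Remark 3} Theorem 1 concerns the symbol error probability at infinite block length. It gives no bound on the block length needed or on the cost of encoding, and its constants are far from practical. Theorem 2 concerns a single uniform matching. It does not apply to ensembles with several interleavers, such as the coupled codes of \cite{Kasai}.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{LMSS} M.~Luby, M.~Mitzenmacher, A.~Shokrollahi and D.~Spielman, ``Efficient erasure correcting codes,'' \textit{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

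\bibitem{KRU} S.~Kudekar, T.~Richardson and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \textit{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{Kasai} K.~Kasai, ``Spatially coupled MacKay--Neal codes achieve capacity on BMS channels at fixed degrees,'' arXiv:2609.15526, 2026.

\bibitem{LyuHe} J.~Lyu and G.~He, ``SC-LDPC codes over $\F_q$: minimum distance, decoding analysis and threshold saturation,'' arXiv:2512.24232.

\bibitem{KU} S.~Kudekar and R.~Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978, 2026.

\bibitem{SD06} L.~Sassatelli and D.~Declercq, ``Non-binary hybrid LDPC codes: structure, decoding and optimization,'' in \textit{Proc. IEEE Information Theory Workshop}, 2006.

\bibitem{SD07} L.~Sassatelli and D.~Declercq, ``Analysis of non-binary hybrid LDPC codes,'' arXiv:0801.2233, 2008.

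\bibitem{PSU} H.~Pfister, I.~Sason and R.~Urbanke, ``Capacity-achieving ensembles for the binary erasure channel with bounded complexity,'' \textit{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.

\bibitem{HA} C.-H.~Hsu and A.~Anastasopoulos, ``Capacity-achieving codes with bounded graphical complexity on noisy channels,'' arXiv:cs/0509062, 2005.

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \textit{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{STA} E.~\c{S}a\c{s}o\u{g}lu, E.~Telatar and E.~Ar{\i}kan, ``Polarization for arbitrary discrete memoryless channels,'' in \textit{Proc. IEEE Information Theory Workshop}, 2009.

\bibitem{HAU} S.~H.~Hassani, K.~Alishahi and R.~Urbanke, ``Finite-length scaling for polar codes,'' \textit{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.

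\bibitem{HJ} B.~M.~Hambly and J.~Jordan, ``A random hierarchical lattice: the series-parallel graph and its properties,'' \textit{Adv. Appl. Probab.}, vol.~36, 2004.

\bibitem{AKtB} A.~Ashikhmin, G.~Kramer and S.~ten Brink, ``Extrinsic information transfer functions: model and erasure channel properties,'' \textit{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{KYMP} S.~Kumar, A.~Young, N.~Macris and H.~Pfister, ``Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels,'' \textit{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.

\bibitem{BB} A.~Bennatan and D.~Burshtein, ``Design and analysis of nonbinary LDPC codes for arbitrary discrete-memoryless channels,'' \textit{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.

\bibitem{MCT} T.~Richardson and R.~Urbanke, \textit{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{Forney} G.~D.~Forney, Jr., ``Codes on graphs: normal realizations,'' \textit{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

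\end{thebibliography}
}

\end{document}
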